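\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\zero{\bm{0}} \def\one{\bm{1}}
\def\a{\bm{a}} \def\e{\bm{e}} \def\g{\bm{g}} \def\h{\bm{h}} \def\p{\bm{p}}
\def\u{\bm{u}} \def\v{\bm{v}} \def\w{\bm{w}} \def\x{\bm{x}} \def\y{\bm{y}}
\def\KC{\mathcal{K}} \def\Real{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of the Data Reduction Theorem\\ for Endmember Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Endmember extraction from a hyperspectral image can be accelerated by discarding pixels
that are nonnegative combinations of the remaining ones. Mizutani proved that, under the
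linear mixing model with pure pixels and small noise, this reduction keeps a pixel near
every endmember. Most of the work in that proof goes into showing that the coefficients of
a certain nonnegative combination sum to nearly one, and into tracking the error made by
normalizing them. This paper gives a short, self-contained proof that needs neither step:
a single inequality, valid whatever the sum of the coefficients is, replaces both. The proof
tolerates three times as much noise and lowers the constant in the error bound from $9$
to $4$. As a supplement, we determine the best possible error bound.
\end{abstract}

\section{Introduction}
Each pixel of a hyperspectral image (HSI) records a mixture of the spectra of a few
materials, called endmembers, and endmember extraction is the task of recovering those
spectra. Methods based on linear programming \cite{Bit12,Gil13,Gil14,Miz22} are provably
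robust to noise, but their number of variables is quadratic in the number of pixels.
Mizutani \cite{Miz25} therefore proposed to shrink the image first, keeping only enough
pixels to generate the same cone as the whole image. The main theorem of \cite{Miz25}
guarantees that no endmember is lost in this step. The present paper concerns the proof
of that theorem.

\subsection*{Signal Model}
An image with $d$ bands and $n$ pixels is stored as a matrix $A \in \Real^{d \times n}$,
one column per pixel. In the linear mixing model with $r$ endmembers,
\begin{equation} \label{eq:model}
    A = WH + V, \qquad
    W \in \Real^{d \times r}_+, \quad H \in \Real^{r \times n}_+, \quad V \in \Real^{d \times n}.
\end{equation}
The columns of $W$ are the endmember signatures, $H(j,k)$ is the \emph{abundance} of
endmember $j$ in pixel $k$, and $V$ is noise. Pixel $i$ is \emph{pure} for endmember $j$
if the $i$th column of $H$ is the $j$th unit vector.

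\subsection*{Motivation and Research Question}
If the reduction discards a pure pixel, then that pixel is a nonnegative combination of
retained pixels. Were the combination convex, its abundances would be averages of theirs,
and we could quickly conclude that one of them is nearly pure. The obstacle is that, in the
presence of noise, the coefficients need not sum to one. The proof in \cite{Miz25} deals
with this by normalizing the coefficients, carrying the resulting error through the
estimates, and separately bounding their sum from above and below. We ask whether this
detour is needed.

\subsection*{Contributions}
We show that it is not. Let $s$ be the sum of the coefficients, and let $t$ be the total
amount of the relevant endmember in the combination, so that $t/s$ is an average abundance
over retained pixels. The definitions give at once
\[
    (s-t) + |1-t| \le \delta (1+s),
\]
where $\delta<1$ is the noise level divided by a conditioning parameter of $W$. If we replace
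$|1-t|$ by its lower bound $\delta(1-t)$, the constant terms cancel, leaving
$t/s \ge (1-\delta)/(1+\delta)$. This proves the theorem of \cite{Miz25} with better
constants (Theorem~\ref{thm:main}). As a supplement, which that proof does not use, we find
the optimal error bound (Theorem~\ref{thm:sharp}).

Section~\ref{sec:review} sets up the problem and recalls the known result.
Section~\ref{sec:results} states our theorems and relates them to earlier work, and
Section~\ref{sec:conclusion} closes with a question. The entire proof of the main theorem
is in Appendix~\ref{app:main}. The supplement is proved in Appendix~\ref{app:sharp}.

\subsection*{Notation}
We follow the notation of \cite{Miz25}. The $k$th columns of $A, W, H, V$ are
$\a_k, \w_k, \h_k, \v_k$. Further, $[n] = \{1,\ldots,n\}$, $\e_j$ is the $j$th unit vector,
and $\one$ is the all-ones vector. For $\KC \subset [n]$, the matrix $A(\KC)$ consists of the
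columns $\a_k$ with $k \in \KC$, and $\cone(A) = \{A\x \mid \x \ge \zero\}$. For a matrix $Z$,
$\|Z\|_1$ is the largest $L_1$ norm of a column, so that $\|Z\x\|_1 \le \|Z\|_1 \|\x\|_1$.

\section{The Data Reduction Problem} \label{sec:review}
\subsection{Problem Formulation}
Our hypotheses on the image are exactly those of \cite{Miz25}.

\begin{assumption} \label{asm}
The matrix $A$ has the form \eqref{eq:model}, every endmember has a pure pixel, and
\begin{enumerate}
    \item[(a)] $\|\w_j\|_1 = \|\h_k\|_1 = 1$ for all $j \in [r]$ and $k \in [n]$;
    \item[(b)] $\|V\|_1 \le \epsilon$.
\end{enumerate}
\end{assumption}

The admissible sets of retained pixels and the conditioning of $W$ are described by
\[
    \Gamma(A) = \{\KC \subset [n] \mid \cone(A(\KC)) = \cone(A)\},
    \qquad
    \rho = \rho(W) = \min_{\|\x\|_1 = 1} \|W\x\|_1 .
\]
By homogeneity, $\rho\|\x\|_1 \le \|W\x\|_1$ for every $\x \in \Real^r$. The problem is to
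bound the distance from each $\w_j$ to the columns of $A(\KC)$, for an arbitrary
$\KC \in \Gamma(A)$.

\subsection{Review of the Known Result} \label{subsec:known}
Theorem~3.2 of \cite{Miz25} asserts that if Assumption~\ref{asm} holds, $\KC \in \Gamma(A)$,
and $\epsilon < \rho/9$, then $\KC$ contains distinct indices $k_1,\ldots,k_r$ with
\begin{equation} \label{eq:known}
    \|\w_j - \a_{k_j}\|_1 < (9/\rho + 1)\epsilon \qquad \text{for all } j \in [r].
\end{equation}
When $\epsilon = 0$ the right-hand side vanishes, so in that case the strict inequality has
to be read as a weak one. The proof, in Appendix~A of \cite{Miz25}, consists of seven lemmas,
a corollary, and two propositions. We know of no other proof in the literature.

\section{Theoretical Results on Data Reduction} \label{sec:results}
\subsection{Main Theorem}

\begin{theorem} \label{thm:main}
Suppose that Assumption~\ref{asm} holds with $\epsilon < \rho/3$. Then every
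$\KC \in \Gamma(A)$ contains distinct indices $k_1,\ldots,k_r$ such that
\[
    \|\w_j - \a_{k_j}\|_1 \le (4/\rho + 1)\epsilon \qquad \text{for all } j \in [r].
\]
\end{theorem}

Appendix~\ref{app:main} proves this directly from the definitions. The theorem contains
Theorem~3.2 of \cite{Miz25} in full. Its hypothesis is weaker, its conclusion implies the
strict inequality \eqref{eq:known} when $\epsilon > 0$, and it gives $\a_{k_j} = \w_j$ when
$\epsilon = 0$.

\subsection{Optimal Error Bound}
One more inequality turns the same argument into a sharp one. For $\rho > 0$, put
\[
    \theta = \frac{\epsilon(1+\rho)}{\rho(1+\epsilon)},
\]
and note that $\theta < 1/2$ if and only if $\epsilon < \rho/(2+\rho)$.

\begin{theorem} \label{thm:sharp}
\leavevmode
\begin{enumerate}
    \item[(a)] Suppose that Assumption~\ref{asm} holds with $\epsilon < \rho/(2+\rho)$. Then every
    $\KC \in \Gamma(A)$ contains distinct indices $k_1,\ldots,k_r$ such that
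    \[
        \|\w_j - \a_{k_j}\|_1 \le 2\theta + \epsilon \le (2/\rho + 3)\epsilon
        \qquad \text{for all } j \in [r].
    \]
    \item[(b)] Let numbers $0 < \rho \le 1$ and $0 < \epsilon < \rho/(2+\rho)$ and an integer
    $r \ge 2$ be given. There are a matrix $A$ satisfying Assumption~\ref{asm} with
    $\rho(W) = \rho$ and a set $\KC \in \Gamma(A)$ such that
    \[
        \|\w_r - \a_k\|_1 \ge 2\theta + \epsilon - \frac{2}{r-1} \qquad \text{for all } k \in \KC.
    \]
\end{enumerate}
\end{theorem}

Letting $r \to \infty$ in (b) shows that, in this range of noise, $2\theta + \epsilon$ is the
smallest valid bound that depends only on $\rho$ and $\epsilon$. See Appendix~\ref{app:sharp}
for the proof.

\subsection{Discussion on Prior Work}
Our proof begins and ends as Mizutani's does \cite{Miz25}. From that paper we take the plan of
representing a pure pixel by retained pixels and comparing an average abundance with the
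largest one. We also take the closing observations that a large abundance forces a small
distance and that abundances above $1/2$ force distinct indices (Lemmas~A.6 and~A.8 there).
Each is reproved below in a line. The difference lies in the core of the argument, the lower
bound on the abundance. In \cite{Miz25} it rests on Lemma~A.9, which splits the coefficient
vector into a normalized part and a remainder, and on Lemma~A.10, which bounds the sum of the
coefficients on both sides. Our proof has no such splitting and uses only that the sum is
nonzero. The rank argument for $|\KC| \ge r$ (Lemma~A.7) and the preliminary facts about $\rho$
are not needed either.

Averaging arguments of this type go back to the analyses of separable nonnegative matrix
factorization by Arora et al.\ \cite{Aro12} and Bittorf et al.\ \cite{Bit12}.
Gillis \cite[Lemmas~2.1 and~2.2]{Gil13} treated coefficients that need not sum to one. He first
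bounded their sum and then the abundance, and he remarked that a sum-to-one constraint would
simplify the analysis. Gillis and Luce \cite{Gil14} and Mizutani \cite{Miz22} proceed in the same
two stages. These works use conditioning parameters that allow $W$ to have linearly dependent
columns, whereas our shortcut exploits the fact that $\rho$ controls all abundances at once.
The example for Theorem~\ref{thm:sharp}(b) hides a pure pixel among mixed ones, a device also
used in the lower bound of \cite[Section~3.1]{Gil13}.

The cancellation at the center of our proof has a classical counterpart. Dunkl and
Williams \cite{Dun64} showed that nonzero vectors in any normed space satisfy
\[
    \left\| \frac{\x}{\|\x\|} - \frac{\y}{\|\y\|} \right\|
    \le \frac{4\|\x - \y\|}{\|\x\| + \|\y\|}.
\]
The passage from \eqref{eq:key} to \eqref{eq:ratio} below is a slightly sharper form of this
inequality for the $L_1$ norm with $\x \ge \zero$ and $\y = \e_j$. It takes one line, so we prove
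it directly and do not invoke their result.

\section{Concluding Remarks} \label{sec:conclusion}
The data reduction theorem needs no estimate of the size of the coefficients in the
representation of a pure pixel, because the noise and the abundances scale with those
coefficients in the same way. Theorem~\ref{thm:sharp} settles the worst-case error in terms of
$\rho$ and $\epsilon$ when $\epsilon < \rho/(2+\rho)$. We have not determined whether its bound
can still be met by distinct indices at larger noise levels.

\appendix
\section{Analysis of the Reduced Data} \label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta = \epsilon/\rho \in [0,1/3)$. Fix $j \in [r]$ and a pure pixel $\a_i = \w_j + \v_i$.
Since $\KC \in \Gamma(A)$, we can write $\a_i = \sum_{k \in \KC} c_k \a_k$ with $c_k \ge 0$.
The vector $\p = \sum_{k \in \KC} c_k \h_k$ is nonnegative, its entries sum to
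$s = \sum_{k \in \KC} c_k$, and its $j$th entry is $t = \sum_{k \in \KC} c_k H(j,k)$.
Substituting $\a_k = W\h_k + \v_k$ gives
\begin{equation} \label{eq:residual}
    \rho \|\p - \e_j\|_1 \le \|W(\p - \e_j)\|_1
    = \Big\| \v_i - \sum_{k \in \KC} c_k \v_k \Big\|_1 \le \epsilon(1+s),
\end{equation}
and therefore
\begin{equation} \label{eq:key}
    (s-t) + |1-t| = \|\p - \e_j\|_1 \le \delta(1+s).
\end{equation}
Here $s > 0$, since otherwise $t = 0$ and \eqref{eq:key} would read $1 \le \delta$.
Inserting $|1-t| \ge \delta(1-t)$ into \eqref{eq:key} yields $(1-\delta)s \le (1+\delta)t$.
As $t/s$ is a weighted average of the numbers $H(j,k)$ with $k \in \KC$, some $k_j \in \KC$ satisfies
\begin{equation} \label{eq:ratio}
    H(j,k_j) \ge \frac{t}{s} \ge \frac{1-\delta}{1+\delta} > \frac12 .
\end{equation}
A column of $H$ cannot have two entries above $1/2$, so $k_1,\ldots,k_r$ are distinct.
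Finally, since $\|W\|_1 = 1$,
\begin{equation} \label{eq:distance}
    \|\w_j - \a_{k_j}\|_1 \le \|\e_j - \h_{k_j}\|_1 + \epsilon = 2\big(1 - H(j,k_j)\big) + \epsilon,
\end{equation}
and by \eqref{eq:ratio} this is at most $4\delta/(1+\delta) + \epsilon \le (4/\rho + 1)\epsilon$.
\end{proof}

\begin{remark}
The extraction method of \cite{Miz25} applies the reduction to a projected matrix $PA$, obtained
from a truncated singular value decomposition. In general $PW$ is neither nonnegative nor
normalized, so Assumption~\ref{asm} need not hold for $PA$. Our derivation of \eqref{eq:ratio},
however, uses neither property of $W$. Let $P$ be any matrix with $\|PV\|_1 < \rho(PW)/3$, and let
$\KC \in \Gamma(PA)$. Applied to $PA = (PW)H + PV$, that derivation gives \eqref{eq:ratio} with
$\delta = \|PV\|_1/\rho(PW)$. Then \eqref{eq:distance}, applied to the original data, gives
$\|\w_j - \a_{k_j}\|_1 \le 4\delta + \epsilon$ for distinct $k_1,\ldots,k_r \in \KC$.
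\end{remark}

\section{Analysis of the Worst-Case Error} \label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Keep the notation of Appendix~\ref{app:main}. We still have $\delta < 1$, so \eqref{eq:residual},
\eqref{eq:key}, and $s > 0$ remain valid. Since $\one^\top W = \one^\top$,
inequality \eqref{eq:residual} gives $s - 1 = \one^\top W(\p - \e_j) \le \epsilon(1+s)$.
Inequality \eqref{eq:key} gives $1 + s - 2t \le \delta(1+s)$. Rearranged, these read
\[
    2s \le (1+\epsilon)(1+s), \qquad 2t \ge (1-\delta)(1+s).
\]
Hence some $k_j \in \KC$ has $H(j,k_j) \ge t/s \ge (1-\delta)/(1+\epsilon) = 1 - \theta > 1/2$.
The indices are distinct as before, and \eqref{eq:distance} gives the bound $2\theta + \epsilon$.
The second bound follows from $\theta \le (1/\rho + 1)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $m = r-1$, $\alpha = (1-\rho)/(1+\rho)$, and $\u = \one/m \in \Real^m$. With $I$ the
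$m \times m$ identity matrix, set
\[
    W = \begin{bmatrix} \alpha I & \u \\ (1-\alpha) I & \zero \end{bmatrix} \in \Real^{2m \times r}_+,
    \qquad
    \g = \begin{bmatrix} \zero \\ \u \end{bmatrix} \in \Real^{2m}.
\]
The columns of $W$ and the vector $\g$ have unit $L_1$ norm.

\medskip\noindent\textbf{Conditioning of $W$.}
For $\x = (\y, z) \in \Real^m \times \Real$, we use $\rho \le 1$ and
$1 - \alpha - \rho\alpha = \rho$ to obtain
\[
    \|W\x\|_1 = \|\alpha\y + z\u\|_1 + (1-\alpha)\|\y\|_1
    \ge \rho\big(|z| - \alpha\|\y\|_1\big) + (1-\alpha)\|\y\|_1 = \rho\|\x\|_1 .
\]
Equality holds at $\x = (\u, -\alpha)$, so $\rho(W) = \rho$.

\medskip\noindent\textbf{Construction of $A$ and $\KC$.}
Let $A$ have the $2m+1$ columns
\[
    \a_k = \w_k, \quad
    \a_{m+k} = (1-\theta)\w_r + \theta\w_k - \epsilon\g \quad (k \in [m]),
    \qquad \a_{2m+1} = \w_r + \epsilon\g .
\]
Assumption~\ref{asm} holds; note that it does not require $A$ to be nonnegative. The mean of
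$\w_1,\ldots,\w_m$ is $\alpha\w_r + (1-\alpha)\g$, and $(1-\alpha)\theta = 2\epsilon/(1+\epsilon)$.
Therefore
\[
    \frac1m \sum_{k=1}^m \a_{m+k}
    = \Big(1 - \frac{2\epsilon}{1+\epsilon}\Big)\w_r + \Big(\frac{2\epsilon}{1+\epsilon} - \epsilon\Big)\g
    = \frac{1-\epsilon}{1+\epsilon}\,\a_{2m+1}.
\]
Since $\epsilon < 1/3$, the last factor is positive, and so $\KC = [2m]$ belongs to $\Gamma(A)$.

\medskip\noindent\textbf{Distances to $\w_r$.}
Let $k \in [m]$, and let $\beta, \gamma \ge 0$ satisfy $\beta + \gamma \le 1$. The vector $\w_k$ is
supported on coordinates $k$ and $m+k$, and these carry a fraction $1/m$ of the $L_1$ norm of
$\beta\w_r + \gamma\g$. Thus
\[
    \|\beta(\w_r - \w_k) + \gamma\g\|_1
    \ge (\beta+\gamma)\Big(1 - \frac1m\Big) + \Big(\beta - \frac{\beta+\gamma}{m}\Big)
    \ge 2\beta + \gamma - \frac2m .
\]
The choice $(\beta,\gamma) = (\theta,\epsilon)$ gives $\|\w_r - \a_{m+k}\|_1 \ge 2\theta + \epsilon - 2/m$.
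The choice $(\beta,\gamma) = (1,0)$ gives $\|\w_r - \a_k\|_1 \ge 2 - 2/m \ge 2\theta + \epsilon - 2/m$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Aro12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra,
\emph{Computing a nonnegative matrix factorization -- provably},
in Proc.\ 44th ACM Symposium on Theory of Computing, 2012.

\bibitem{Bit12}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A.~Tropp,
\emph{Factoring nonnegative matrices with linear programs},
in Advances in Neural Information Processing Systems 25, 2012; arXiv:1206.1270.

\bibitem{Dun64}
C.~F.~Dunkl and K.~S.~Williams,
\emph{A simple norm inequality},
Amer.\ Math.\ Monthly, 71 (1964), pp.~53--54.

\bibitem{Gil13}
N.~Gillis,
\emph{Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices},
SIAM J.\ Matrix Anal.\ Appl., 34 (2013); arXiv:1211.6687.

\bibitem{Gil14}
N.~Gillis and R.~Luce,
\emph{Robust near-separable nonnegative matrix factorization using linear optimization},
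J.\ Mach.\ Learn.\ Res., 15 (2014); arXiv:1302.4385.

\bibitem{Miz22}
T.~Mizutani,
\emph{Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability},
SIAM J.\ Matrix Anal.\ Appl., 43 (2022); arXiv:2109.02863.

\bibitem{Miz25}
T.~Mizutani,
\emph{Hyperspectral image data reduction for endmember extraction},
arXiv:2512.10506, 2025. Statement numbers refer to the version of May 2026.
\end{thebibliography}

\end{document}
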